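# On the Accelerations of Newton's Method with Connected Julia Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Julia set of Newton's method is connected for every polynomial. We ask which affine invariant rational one-point methods of order at least two keep this property. We answer this for all methods that use only $f,f',f''$, and for methods with more derivatives whose numerator has no repeated factor or involves the highest derivative. Such a method keeps the property if and only if it is Newton's method applied to a product $f\prod P_i^{\gamma_i}$, where the $P_i$ are differential polynomials in $f$ and $\operatorname{Re}\gamma_i\ge 1/2$. In this class, the highest order compatible with connectedness when $k\ge2$ derivatives are used is exactly $k$, instead of $k+1$.

**Key Words.** Nonlinear equations, convex acceleration of Newton's method, degree of logarithmic convexity, Julia sets, basins of attraction, order of convergence.

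## 1. Introduction

We study iterative methods for a polynomial equation

$$f(z)=0 \tag{1}$$

in the complex plane. In terms of the degree of logarithmic convexity $L_f=ff''/f'^2$, the convex acceleration of Newton's method, or super-Halley method, iterates

$$G(z)=z-\frac{f(z)}{f'(z)}\Big[1+\frac{L_f(z)}{2(1-L_f(z))}\Big]. \tag{2}$$

Ezquerro and Hernández (Ref. 1) gave convexity conditions under which (2), like Newton's method, converges globally on a real interval. In the complex plane, their result is semilocal. Newton's method has a global property there too. For every polynomial, the immediate basins of the roots are simply connected (Przytycki, Ref. 2), and the Julia set is connected (Shishikura, Ref. 3). The first fact underlies the universal sets of starting points of Ref. 4. We ask which accelerations of Newton's method keep this property.

A rational iteration in $f,f',\dots,f^{(k)}$ that is unaffected by scaling $f$ and by affine changes of variable has the form

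$$M_f=z-\frac{f}{f'}\,H(L_2,\dots,L_k),\qquad L_j=\frac{f^{j-1}f^{(j)}}{f'^{\,j}}, \tag{3}$$

with $H$ rational; for $k=2$, compare Ref. 5. Throughout, $H$ is holomorphic at $0$ and $H(0)=1$, so the order at simple roots is at least two. We set aside Newton's method, $H=1$, and assume that $k\ge2$ and that $H$ depends on $L_k$.

Write $x_j$ for $f^{(j)}$, and write $\Pi[f]=\Pi(f,\dots,f^{(k)})$ for a function $\Pi$ of $x=(x_0,\dots,x_k)$. Then

$$M_f=z-R[f],\qquad R=P/Q,$$

with coprime polynomials $P,Q$. A polynomial in $x$ is called *normal* if it equals $x_1^dA(L_2,\dots,L_k)$, where $A$ is a polynomial and $A(0)=1$. We say that the method is of *Newton type* if

$$M_f=z-F/F',\qquad F=f\prod_{i=1}^rP_i[f]^{\gamma_i},\qquad \operatorname{Re}\gamma_i\ge1/2, \tag{4}$$

with distinct irreducible normal polynomials $P_i$.

First, we prove a converse to Shishikura's theorem (Theorem 3.1). If a method (3) has a finite repelling fixed point for a single polynomial, then it has an infinitely connected immediate basin for an open set of polynomials of every large degree.

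Next, we classify the methods that satisfy the following condition:

**(C)** $k=2$, or $P$ has no repeated factor, or $P$ depends on $x_k$.

Under (C), all the Julia sets are connected if and only if the method is of Newton type (Theorem 4.1). Such a method has nonrepelling extraneous fixed points for almost every polynomial of large degree. Its order is at most $k$, and this bound is attained (Theorem 4.2). Without the connectedness requirement, the optimal order is $k+1$ (Ref. 6). In particular, every third-order method (3) that uses only $f,f',f''$ has disconnected Julia sets.

The earlier work known to us treats particular families. Honorato (Ref. 7) showed that König's methods can have disconnected Julia sets. For the Chebyshev–Halley family applied to $z^n+c$, Campos, Canela, and Vindel (Ref. 8) characterized connectedness, and Paraschiv (Ref. 9) found parameters with infinitely connected immediate basins. Connectedness has been proved for the Halley and Chebyshev methods on special classes of polynomials (Refs. 10–12). Raising the order by applying Newton's method to a modified function is a classical device (Ref. 13), and so is the use of Runge's theorem to construct dynamical examples (Ref. 14). The difficulty here is that we can approximate $f$ but not $M_f$ directly, and that $M_f$ must be controlled on a closed curve, where polynomial approximation does not apply.

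## 2. Prescribing the Iteration along Arcs

We use two classical results.

**(T1)** (Runge and Mergelyan, Ref. 15.) Let $X\subset\mathbb C$ be compact with connected complement. A function continuous on $X$ and holomorphic in its interior is a uniform limit of polynomials on $X$.

**(T2)** (Chow and Rashevskii, Ref. 16.) Suppose that some smooth vector fields and their iterated brackets span every tangent space of a connected manifold. Then any two points are joined by finitely many pieces of trajectories of these fields, run forward or backward.

A *disk* is a closed Jordan domain with piecewise smooth boundary. A continuum with connected complement has arbitrarily small disk neighborhoods. An *arc* is a smooth injective map of a compact interval with nonvanishing derivative. A smooth function $g$ on an arc $\sigma$ is differentiated by the rule $g'=(dg/dt)/\sigma'(t)$, so $M_g$ makes sense on $\sigma$.

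By (3), we have

$$R(\lambda x)=R(x),\qquad R(x_0,\lambda x_1,\dots,\lambda^kx_k)=R(x)/\lambda. \tag{5}$$

Hence $P$, $Q$, and their factors are homogeneous both in degree and in weight, where $x_j$ has weight $j$. A polynomial that is homogeneous in both senses is normal exactly when it reduces to a power of $x_1$ at $x_0=0$. Since $H(0)=1$, we may take $P/x_0$, $Q$, and their irreducible factors to be normal.

A jet $x$ is *regular* if $P$, $Q$, and $\partial R/\partial x_k$ do not vanish at $x$. The regular jets form a connected set. By the second relation in (5), this set is homeomorphic to $\mathbb C^*\times Z$, where $Z$ is the set of regular jets with $R=1$. Thus $Z$ is connected.

A holomorphic function is *generic* if, at some point of each component of its domain, its jet is regular and $M_f'\ne0$. These conditions then fail only at isolated points. Any function can be made generic by adding an arbitrarily small polynomial.

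We need first a lemma which joins two given jets while both $z$ and $M_g(z)$ describe simple arcs.

**Lemma 2.1.** Let $\sigma,\beta$ be arcs on $[0,1]$ with $\sigma(t)\ne\beta(t)$ for all $t$, and let $0<\eta<1/2$. For $t\in[0,\eta]\cup[1-\eta,1]$, let $g$ be a smooth function on $\sigma$ with regular jets and $M_g\circ\sigma=\beta$. Then there are arcs $\sigma^*,\beta^*$, uniformly as close to $\sigma,\beta$ as we wish, and a smooth function $g^*$ on $\sigma^*$ with regular jets, such that

$$M_{g^*}\circ\sigma^*=\beta^*.$$

Moreover, $(\sigma^*,\beta^*,g^*)=(\sigma,\beta,g)$ for $t\le\eta/2$ and for $t\ge1-\eta/2$.

**Proof.** Put

$$\Phi(t,y)=\sigma(t)+iy\,\sigma'(t),\qquad \Psi(t,s)=\beta(t)+(is+\cosh s-1)\,\beta'(t).$$

For small $\delta$, both maps embed $[0,1]\times[-\delta,\delta]$, and $\Phi(t,y)\ne\Psi(t,s)$. Let

$$N=\{(t,y,s,x):\ |y|,|s|<\delta,\ x\text{ regular},\ R(x)=\Phi(t,y)-\Psi(t,s)\}.$$

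By (5), $N$ is homeomorphic to $[0,1]\times(-\delta,\delta)^2\times Z$. In particular, each slice $N_t$, on which $t$ is fixed, is connected. Local coordinates on $N$ are $t,y,s,x_0,\dots,x_{k-1}$. The equations

$$dx_j=x_{j+1}\,d\Phi,\qquad 0\le j<k,$$

determine vector fields $V_t,V_y,V_s$ on $N$ that lift $\partial_t,\partial_y,\partial_s$. Every solution of

$$\dot\xi=V_t+\dot y(t)V_y+\dot s(t)V_s \tag{6}$$

gives arcs $\sigma^*=\Phi(t,y(t))$ and $\beta^*=\Psi(t,s(t))$, and a function $g^*=x_0$ with $M_{g^*}\circ\sigma^*=\beta^*$.

We claim that $V_y,V_s$ satisfy the hypothesis of (T2) on $N_t$. Write $c\,\partial_j$ for the real vector field that moves $x_j$ with complex velocity $c$, and put $c_0=i\sigma'(t)$. Then

$$V_s=\partial_s,\qquad V_y=\partial_y+\sum_{j<k}c_0x_{j+1}\partial_j .$$

Bracketing $V_y$ repeatedly with $V_s$ gives the fields $c_0(\partial_s^lx_k)\partial_{k-1}$, $l\ge1$. At every point, the numbers $\partial_s^lx_k$ span $\mathbb C$ over $\mathbb R$. Otherwise, the real analytic curve $s\mapsto x_k$ would lie in a straight line. A piece of the catenary $s\mapsto\Psi(t,s)=\Phi-R(x)$ would then lie in the image of a line under a rational function, which is impossible because the catenary is not algebraic.

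Next, suppose that $W=c\,\partial_j$ plus terms in $\partial_{j+1},\dots,\partial_{k-1}$, with $j\ge1$. Then $[W,V_y]=c_0c\,\partial_{j-1}$ plus terms in $\partial_j,\dots,\partial_{k-1}$. Descending induction on $j$ proves the claim.

The jets of $g$ give points $\xi_0\in N_\eta$ and $\xi_1\in N_{1-\eta}$ with $y=s=0$. Join them by a continuous section $t\mapsto\xi^0(t)\in N_t$. By compactness, the flow of $V_t$ from the points of this section exists for a uniform time. We alternately follow this flow for a short time and return to the section inside a slice, using (T2). This gives a finite broken trajectory from $\xi_0$ to $\xi_1$.

Replace each piece of duration $\tau$ along $V_y$ by a solution of (6) with $\dot s=0$ and $\dot y=\tau\varphi$. Here $\varphi\ge0$ is a smooth bump of integral one and short support. Do the same for $V_s$, and shorten the pieces along $V_t$ accordingly. As the supports shrink, the endpoint at $t=1-\eta$ tends to $\xi_1$, and its coordinates $y,s$ are exactly zero.

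Continue along $V_t$ on $[1-\eta,1]$. The jets of $g$ form a trajectory of $V_t$ there, so the continued function is as close to $g$ in $C^{k+1}$ as we wish. Pass from it to $g$ by a fixed cutoff inside $(1-\eta,1-\eta/2)$. This changes $\beta^*$ slightly in $C^1$ on that interval. The first coordinate of $\Psi^{-1}\circ\beta^*$ still has positive derivative, so $\beta^*$ is still an arc. □

Now let $X$ be a finite union of disjoint disks, and let $f$ be generic and holomorphic near $X$. A *bridge* is a pair of arcs $(\sigma,\beta)$ with the following properties:

- $\sigma(t)\ne\beta(t)$ for all $t$;
- the endpoints of $\sigma$ lie in the interior of $X$, and $\sigma^{-1}(X)$ consists of an initial and a final interval;
- $Q[f]\ne0$ and $M_f\circ\sigma=\beta$ near these two intervals.

**Lemma 2.2.** Let $(\sigma_i,\beta_i)$ be finitely many bridges with disjoint $\sigma_i$. Suppose that the graph whose vertices are the disks and whose edges are the $\sigma_i$ has no cycle. For every $\varepsilon>0$, there are a generic polynomial $p$ and arcs $\tilde\sigma_i,\tilde\beta_i$ within $\varepsilon$ of $\sigma_i,\beta_i$ such that:

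(i) $|p^{(j)}-f^{(j)}|<\varepsilon$ on $X$ for $j\le k+1$;

(ii) $Q[p]\ne0$ on $\tilde\sigma_i$ and $M_p\circ\tilde\sigma_i=\tilde\beta_i$, so that $M_p'\ne0$ on $\tilde\sigma_i$;

(iii) $\tilde\beta_i=\beta_i$ on end intervals that do not depend on $\varepsilon$.

**Proof.** Just outside $X$, near each end of $\sigma_i$, choose a short interval on which the jet of $f$ is regular. Apply Lemma 2.1 between these intervals. This extends $f$ to $X^*=X\cup\bigcup\sigma_i^*$. Since there is no cycle, $X^*$ has connected complement.

On each component of $X^*$, approximate $f^{(k+1)}$ by (T1), and integrate $k+1$ times along paths of bounded length. This gives a polynomial close to $f$ together with $k+1$ derivatives. Applying (T1) on disjoint disk neighborhoods of the components, we obtain one generic polynomial $p$ that works for all of them.

Then $M_p\circ\sigma_i^*$ is as close to the arc $\beta_i^*$ in $C^1$ as we wish. Near the ends, where $\sigma_i^*$ lies in the interior of $X$, change it to $\beta_i$ by a fixed cutoff. The result is an arc $\tilde\beta_i$. Let $\tilde\sigma_i$ be its lift near $\sigma_i^*$ by the local inverses of $M_p$. □

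## 3. Sufficient Conditions for Disconnected Julia Sets

We write $J(M_f)$ for the Julia set of $M_f$. Statements about Julia sets and basins refer to polynomials $f$ for which $M_f$ is defined and has degree at least two. We recall two facts from Ref. 17. The Julia set is connected if and only if all Fatou components are simply connected. The immediate basin of an attracting fixed point is either simply connected or infinitely connected.

A *trap* consists of disjoint disks $D,K$ and a function $f$ holomorphic near $D$, with $Q[f]\ne0$ on $\partial D$, such that

$$M_f(\partial D)\subset\operatorname{int}K,\qquad M_f(D)\not\subset K. \tag{7}$$

These conditions persist under small changes of $f$.

**Lemma 3.1.** Suppose that the method has a trap. Then, for every large $n$, there is a nonempty open set of polynomials of degree $n$ for which the immediate basin of a simple root is infinitely connected.

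**Proof.** We may assume that $f$ is generic. Choose $c\in\operatorname{int}K\setminus M_f(\partial D)$, and define $f$ near $K$ as a small generic perturbation of $z-c$. Since $M_{z-c}\equiv c$, the map $M_f$ sends $K$ into a small neighborhood of $c$. Do the same on a third disk $K'$, disjoint from $D$ and $K$, with an interior point $c'$.

Choose a bridge $(\sigma,\beta)$ from a point of $D$ close to $\partial D$ to a point of $K$ close to $\partial K$, with $\beta$ inside $\operatorname{int}K$. Lemma 2.2 gives a polynomial $p$ with

$$M_p(\partial D\cup\tilde\sigma\cup K)\subset\operatorname{int}K,\qquad M_p(K')\subset\operatorname{int}K',\qquad M_p(D)\not\subset K .$$

By the Schwarz lemma, $K$ and $K'$ lie in the basins of the simple roots of $p$ near $c$ and $c'$. The connected set $\partial D\cup\tilde\sigma\cup K$ therefore lies in the immediate basin $\mathcal A$ of the first root.

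The exterior of $D$ meets two basins, so it meets $J(M_p)$. The set $M_p(D)\setminus K$ is nonempty, open, and closed in $\hat{\mathbb C}\setminus K$. Hence $M_p(D)\supset\hat{\mathbb C}\setminus K\supset J(M_p)$, and $D$ meets $J(M_p)$ as well. Thus the curve $\partial D\subset\mathcal A$ separates the Julia set, and $\mathcal A$ is infinitely connected.

The argument applies to every polynomial close enough to $p$ on a large disk. There are such polynomials in every degree $n\ge\deg p$. □

Let $C$ be a smooth Jordan curve and $n\ne0$ an integer. A *cell of degree $n$ over $C$* is a disk $S$ strictly inside $C$, with a function $f$ holomorphic near $S$, such that $Q[f]\ne0$ and $M_f'\ne0$ on $\partial S$ and

$$M_f:\partial S\to C\ \text{ is a covering of degree } n.$$

Both curves are oriented counterclockwise. A small change of $f$ gives a nearby cell over the same curve, so we may assume that $f$ is generic.

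Cells of negative degree always exist.

**Lemma 3.2.** There is an integer $\nu\ge1$ such that every closed round disk $B$ has the following properties:

(i) if $C$ surrounds $B$, then $B$ contains a cell of degree $-\nu$ over $C$;

(ii) if a disk $W$ is disjoint from $B$, then for some generic $f$, the map $M_f$ has a holomorphic inverse branch near $W$, with values in $B\cap\{Q[f]\ne0\}$.

**Proof.** The polynomial $Q$ is nonconstant and coprime to $P$, so some jet has $Q=0$ and $P\ne0$. By Hermite interpolation, there is a generic polynomial $f$ with this jet at $0$. Then $M_f$ has a pole at $0$, say of order $\nu$. For large $\rho$, it maps a small punctured neighborhood of $0$ onto $\{\rho<|w|<\infty\}$ as a $\nu$-fold covering.

Let $q$ be the center of $B$. Replacing $f$ by $f((z-q)/\varepsilon)$ conjugates $M_f$ by $z\mapsto q+\varepsilon z$. Both assertions follow for small $\varepsilon$. □

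The next lemma is the main step. It cancels the degrees of several cells, and produces a closed curve whose image does not separate the plane.

**Lemma 3.3.** Let $S_0,S_1,\dots,S_m$, $m\ge1$, be disjoint cells over the same curve $C$, of degrees $-mn,n,\dots,n$. Then the method has a trap.

**Proof.** Write $f$ for the given function near each cell, and put $\mu=|n|$.

*Step 1. Coordinates.* Parametrize a thin annulus $\mathcal U$ around $C$ by $\Theta(\theta,h)$, where $\theta\in\mathbb R$ and $|h|\le1$. The map $\Theta$ has period one in $\theta$, and $C=\{h=0\}$. Collars of the curves $\partial S_i$ are then parametrized by maps $\Theta_i$ with

$$M_f\circ\Theta_i=\Theta .$$

The period of $\Theta_i$ is $\mu$ for $i\ge1$, and the period of $\Theta_0$ is $m\mu$. The degrees have opposite signs, so we can choose the sign of $h$ so that $S_1,\dots,S_m$ lie on the side $h\le0$ and $S_0$ lies on the side $h\ge0$.

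Let $S_i^+$ be $S_i$ together with its collar. If $\mathcal U$ is thin enough, these disks are disjoint and lie in the bounded component $\Omega$ of $\mathbb C\setminus\mathcal U$.

*Step 2. Bridges.* For $1\le i\le m$, choose disjoint intervals $I_i=[a_i,b_i]\subset(0,1)$, and open intervals $I_i^*$ with closure in $(a_i,b_i)$. Put $c_i=-i\mu$. Cut notches in the disks by setting

$$X_i=S_i^+\setminus\Theta_i\big(I_i^*\times(-\tfrac12,1]\big),\qquad 1\le i\le m,$$

$$X_0=S_0^+\setminus\bigcup_i\Theta_0\big((I_i^*+c_i)\times[-1,\tfrac12)\big).$$

Let $X$ be the union of these disks, and put $\beta_i(\theta)=\Theta(\theta,0)$ on $I_i$. Choose disjoint arcs $\sigma_i:I_i\to\Omega$ as follows. The arc $\sigma_i$ equals $\Theta_i(\theta,0)$ until just after it leaves $X_i$. It equals $\Theta_0(\theta+c_i,0)$ from just before it enters $X_0$. In between, it avoids $X$.

The pairs $(\sigma_i,\beta_i)$ are bridges. Apply Lemma 2.2 with small $\varepsilon$. On any fixed compact part of the collars in the interior of $X$, a small change of the $\Theta_i$ restores the identity $M_p\circ\Theta_i=\Theta$.

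The arc $\tilde\beta_i$ is a crosscut of $\Theta(I_i\times[-\frac14,\frac14])$ and agrees with $\beta_i$ near its ends. By the Schoenflies theorem, it can be straightened by a homeomorphism of this rectangle that is the identity near the boundary. Extend these homeomorphisms periodically, and compose $\Theta$ and the $\Theta_i$ with them. Keeping the notation, we now have $\tilde\beta_i(\theta)=\Theta(\theta,0)$. From here on we need only the continuity of these maps and the injectivity of $\Theta$ modulo its period.

Local inverses of $M_p$ along $\tilde\sigma_i$ give a continuous map $\Lambda_i(\theta,h)$, for $\theta\in I_i$ and small $|h|$, such that

$$M_p\circ\Lambda_i=\Theta,\qquad \Lambda_i(a_i,h)=\Theta_i(a_i,h),\qquad \Lambda_i(b_i,h)=\Theta_0(b_i+c_i,h). \tag{8}$$

*Step 3. A spiral.* With $p$ fixed, take a small $\kappa>0$. Let $\ell$ be the segment $h=\kappa\theta$, $0\le\theta\le\mu+1$. Let $E$ be the union of $\ell$ and the quadrilaterals

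$$E_i^-=\{\theta\in I_i,\ -\tfrac34\le h\le\kappa\theta\},\qquad E_i^+=\{\theta\in I_i+\mu,\ \kappa\theta\le h\le\tfrac34\}.$$

Suppose that $(\theta,h)$ and $(\theta+j,h')$ belong to $E$, where $j\ge1$ is an integer. The first point lies in no $E_i^+$, and the second lies in no $E_i^-$. Hence

$$h\le\kappa\theta<\kappa(\theta+j)\le h'.$$

Therefore $\Theta$ is injective on $E$. Since $E$ is contractible, $\Theta(E)$ has connected complement. Choose a disk neighborhood $K$ of $\Theta(E)$ inside $\Theta(\{|h|<7/8\})$.

*Step 4. A closed curve.* Put $b_{m+1}=b_1$ and $c_{m+1}=-(m+1)\mu$. For $i=1,\dots,m$, follow the four paths in $E$ listed below, and transfer them to the $z$-plane by the indicated maps.

(a) Go along $\ell$ from $\theta=b_i$ back to $\theta=a_i$. Use $\Lambda_i(\theta,h)$.

(b) Go around the other three sides of $E_i^-$, and then along $\ell$ to $\theta=a_i+\mu$. Use $\Theta_i(\theta,h)$.

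(c) Continue along $\ell$ to $\theta=b_i+\mu$. Use $\Lambda_i(\theta-\mu,h)$.

(d) Go around the other three sides of $E_i^+$, and then back along $\ell$ to $\theta=b_{i+1}$. Use $\Theta_0(\theta+c_{i+1},h)$.

The paths (b) and (d) avoid all the notches. By (8) and periodicity, consecutive paths fit together and form a closed curve $\Gamma\subset\Omega$. On this curve, $Q[p]\ne0$ and

$$M_p(\Gamma)\subset\Theta(E)\subset\operatorname{int}K.$$

Let $z_0$ be a point of the inner edge $h=1$ of the original collar of $S_0$. In the limit $\kappa=0$, the paths (d) together make one turn around this collar. The paths (a)–(c) go out along $\tilde\sigma_i$, describe a loop in $X_i$, and return along $\tilde\sigma_i$. So $\Gamma$ has winding number $\pm1$ about $z_0$. Moreover, $M_p(z_0)$ is close to $\Theta(\{h=1\})$, and hence lies outside $K$.

Let $D\subset\Omega$ be a small disk neighborhood of the union of $\Gamma$ and its bounded complementary components. Then $\partial D$ is close to $\Gamma$, $z_0\in D$, and $D\cap K=\emptyset$. Thus $(D,K,p)$ is a trap. □

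A cell of degree one may fill almost the whole interior of its curve, leaving no room for translates of it. The following lemma removes this obstacle.

**Lemma 3.4.** If there is a cell of degree one, then, for every $m$, there are $m$ disjoint cells of degree one over a common curve.

**Proof.** Take translates $S_1,\dots,S_m$ of the cell, over curves $C_i$ that bound disjoint disks $V_i$. Take another disjoint disk $V_0$. Join each $C_i$ to $\partial V_0$ by an arc $\beta_i$. These arcs are chosen disjoint, transversal at their ends, and otherwise outside the disks.

Let $W_i$ be a thin disk neighborhood of

$$V_0\cup\bigcup_{j\ne i}(\beta_j\cup V_j)$$

that misses $V_i$ and meets $\beta_i$ in a final subarc. By Lemma 3.2(ii), there is a small disk $S_i'\subset\operatorname{int}V_i\setminus S_i$, with a generic function $f$, that $M_f$ maps conformally onto $W_i$.

Enlarge $S_i$ slightly. Choose an arc $\sigma_i\subset\operatorname{int}V_i$ so that $(\sigma_i,\beta_i)$ is a bridge from the enlarged disk to $S_i'$. Apply Lemma 2.2 with small $\varepsilon$, and put

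$$T=V_0\cup\bigcup_j(\tilde\beta_j\cup V_j).$$

This continuum has connected complement.

For each $i$, the map $M_p$ has a continuous right inverse $g_i$ on $T\setminus\operatorname{int}V_i$. On $\tilde\beta_i$, it is $\tilde\sigma_i\circ\tilde\beta_i^{-1}$. On $C_i$ and on the remaining part, it is a small perturbation of the original inverse branches. Its values lie in $\operatorname{int}V_i$, are not critical points of $M_p$, and avoid a fixed interior point $z_i$ of $S_i$. Hence $g_i$ extends to a holomorphic right inverse on a neighborhood, with the same properties. Being a right inverse, it is injective.

Let $C$ be a smooth Jordan curve that surrounds $T$ closely. Then $g_i$ is defined on the closed annulus between $C_i$ and $C$. So the Jordan curve $g_i(C)$, like $g_i(C_i)$, has winding number one about $z_i$. It bounds a cell of degree one over $C$, contained in $V_i$. □

**Theorem 3.1.** Let the method (3) satisfy one of the following conditions:

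(i) $M_f$ has a finite repelling fixed point for some holomorphic function $f$;

(ii) there is a cell of degree one;

(iii) $P$ depends on $x_k$.

Then, for every large $n$, there is a nonempty open set of polynomials of degree $n$ for which the Julia set is disconnected and the immediate basin of a simple root is infinitely connected.

**Proof.** By Lemma 3.1, it suffices to find a trap.

A small round disk about a repelling fixed point is a cell of degree one, so (i) implies (ii). Under (ii), Lemma 3.4 gives $\nu$ disjoint cells of degree one over a common curve. Lemma 3.2 adds a disjoint cell of degree $-\nu$, and Lemma 3.3 applies.

Assume (iii), and take an irreducible factor of $P$ that involves $x_k$. It divides neither $Q$ nor the leading coefficient of $P$ with respect to $x_k$. So it has a zero $x^*$ at which both are nonzero. The function $r(v)=R(x_0^*,\dots,x_{k-1}^*,v)$ then has a zero of some finite order $b\ge1$ at $x_k^*$. Define a polynomial $f$ by

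$$f^{(j)}(0)=x_j^*\quad(j<k),\qquad f^{(k)}(z)=x_k^*+(z/\varepsilon)^\nu .$$

As $\varepsilon\to0$, we have

$$M_f(\varepsilon\zeta)\longrightarrow-r(x_k^*+\zeta^\nu)$$

uniformly near $\zeta=0$. The limit has a zero of order $b\nu$. Hence, over a fixed small circle about $0$, there is a cell of degree $b\nu$ within distance $O(\varepsilon)$ of $0$. Add $b$ disjoint cells of degree $-\nu$ by Lemma 3.2, and apply Lemma 3.3 with $m=b$ and $n=-\nu$. □

## 4. Methods with Connected Julia Sets

We use the following result.

**(T3)** (Shishikura, Ref. 3.) If a rational map of degree at least two has a disconnected Julia set, then it has two distinct fixed points, each repelling or of multiplier one.

We need first two lemmas.

**Lemma 4.1.** Suppose that $P$ has no repeated factor, and that $M_f$ has no finite repelling fixed point for any polynomial $f$. Then the method is of Newton type.

**Proof.** Write $P=P_0P_1\cdots P_r$, where $P_0=x_0$ and the other factors are irreducible and normal. Let $\mathcal D=\sum_jx_{j+1}\,\partial/\partial x_j$.

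Every point of the irreducible hypersurface $\{P_i=0\}\subset\mathbb C^{k+2}$ with $Q\ne0$ is the $(k+1)$-jet of a polynomial $f$ at a fixed point of $M_f$. The multiplier is $1-\lambda_i$, where

$$\lambda_i=(P/P_i)\,\mathcal DP_i/Q .$$

A nonconstant rational function on an irreducible variety omits only finitely many values. Since $|1-\lambda_i|\le1$, the function $\lambda_i$ is constant.

This constant is not zero. Indeed, let $x_l$ be the last variable in $P_i$. The coefficient of $x_{l+1}$ in $\mathcal DP_i$ is $\partial P_i/\partial x_l$, which $P_i$ does not divide. Put $\gamma_i=1/\lambda_i$. Then $\operatorname{Re}\gamma_i\ge1/2$, and $\gamma_0=1$ because simple roots are superattracting.

The polynomial

$$Q-\sum_{i=0}^r\gamma_i(P/P_i)\,\mathcal DP_i$$

vanishes on each hypersurface $P_i=0$, so it is divisible by $P$. Its terms have the same degree as those of $P$, but their weight is larger by one. It must therefore vanish. Thus $1/R=\sum\gamma_i\,\mathcal DP_i/P_i$, which is (4). □

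**Lemma 4.2.** Let $k=2$, and let $1/H$ be a polynomial of degree $n\ge2$. Then there is a cell of degree one.

**Proof.** Put $l=n-1$, and write $H(L)=cL^{-n}(1+O(1/L))$ at infinity. On the plane slit along the rays $z^l\in[1,\infty)$, define

$$U(z)=z^l(1-z^l)^{-n/l},\qquad f=\exp\Big(\varepsilon\int_0^zU\Big).$$

Then $L_f=1+U'/(\varepsilon U^2)$ and $U'/U=(l+z^l)/[z(1-z^l)]$. Choose the argument of $\varepsilon$ so that $\tau=-c\varepsilon^l>0$. As $\varepsilon\to0$, we get

$$M_f(z)=z+\tau V(z)+o(\tau),\qquad V=\frac{U^{2n-1}}{U'^{\,n}}=z\Big(\frac{z^l}{l+z^l}\Big)^n, \tag{9}$$

locally uniformly where $UU'\ne0$.

In the variable $v=z^{-l}$, the slits become $(0,1]$, and the equation $\dot z=V(z)$ becomes $\dot v=-lv/(1+lv)^n$. The entire function

$$\chi(v)=v\exp\int_0^v\frac{(1+ls)^n-1}{s}\,ds$$

transforms it into $\dot\chi=-l\chi$. Since $\chi'>0$ on $[0,1]$, the function $\chi$ is univalent near this segment.

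Pull back a thin ellipse around $[0,\chi(1)]$ by this branch of $\chi$, and then by $z\mapsto z^{-l}$. We obtain a smooth Jordan curve on which $UU'\ne0$. It bounds a disk $S$ in the slit plane, and $V$ points strictly outward along $\partial S$. By (9), for small $\tau$, the map $M_f$ sends $\partial S$ diffeomorphically, preserving orientation, onto a curve that surrounds $S$. □

**Theorem 4.1.** For a method (3) that satisfies (C), the following are equivalent:

(i) $J(M_f)$ is connected for every polynomial $f$;

(ii) for every polynomial $f$, the immediate basins of the simple roots are simply connected;

(iii) the method is of Newton type.

If they fail, the conclusion of Theorem 3.1 holds. For $k=2$, they hold exactly when

$$H(L)=1/(1+\gamma L),\qquad \operatorname{Re}\gamma\ge1/2. \tag{10}$$

**Proof.** Assume (iii). Since $M_f$ is defined and is not the identity, no $P_i[f]$ vanishes identically. By (4),

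$$\frac1{z-M_f(z)}=\sum_\zeta\frac{n_\zeta}{z-\zeta},\qquad \operatorname{Re}n_\zeta\ge1/2,$$

where $\zeta$ runs over the zeros of $f\prod P_i[f]$. These zeros are the finite fixed points. Their multipliers $1-1/n_\zeta$ have modulus at most one and differ from one. So (T3) gives (i), and (i) implies (ii).

It remains to show that the method is of Newton type whenever none of the conditions of Theorem 3.1 holds. In that case, $P$ does not depend on $x_k$. If $P$ has no repeated factor, Lemma 4.1 applies.

The other possibility allowed by (C) is $k=2$. Then $P$ is $x_0$ times a power of $x_1$, so $1/H$ is a polynomial. By Lemma 4.2, its degree is one. Therefore

$$R=x_0x_1/(x_1^2+\gamma x_0x_2),$$

and Lemma 4.1 applies again. Here $F=ff'^{\,\gamma}$, which gives (10). □

**Corollary 4.1.** Suppose that a method (3) satisfies (C) and has only connected Julia sets, and let $n\ge2k$. For all polynomials of degree $n$ outside a proper algebraic set, $M_f$ has a finite nonrepelling fixed point that is not a root of (1).

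**Proof.** The method is not Newton's, so $r\ge1$ in (4). The numerator of $R$ is $x_0P_1\cdots P_r$, and by Theorem 3.1 it does not involve $x_k$. By Hermite interpolation at two points, $P_1[f]$ is nonconstant for some $f$ of degree $n$.

Hence, outside a proper algebraic set, $P_1[f]$ is nonconstant and $f$ has simple roots. A zero of $P_1[f]$ is a nonrepelling fixed point. It is not a root of $f$, because $P_1[f]$ equals a power of $f'$ at the roots. □

We say that a method has *order at least $q$* if $M_f(z)-s=O((z-s)^q)$ at every simple root $s$ of every polynomial $f$.

**Theorem 4.2.** Let $k\ge2$.

(i) If a method (3) satisfies (C) and has only connected Julia sets, its order is at most $k$.

(ii) There is such a method of order $k$ that uses no derivative beyond $f^{(k)}$.

**Proof.** (i) By Theorem 4.1, the method has the form (4). As in Corollary 4.1, no $P_i$ involves $x_k$. Near a simple root, we can therefore write

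$$F=ff'^{\,\delta}A(L_2,\dots,L_{k-1}),\qquad \delta=\sum\gamma_i\deg P_i,$$

where $A$ is holomorphic near $0$ and $A(0)=1$. Note that $\operatorname{Re}\delta>0$.

For $f=z+\varepsilon z^j$ with $j\ge2$, we find $F=z+\varepsilon\,\pi(j)z^j+O(\varepsilon^2)$, where

$$\pi(j)=1+\delta j+\sum_{l=2}^{k-1}\frac{\partial A}{\partial L_l}(0)\;j(j-1)\cdots(j-l+1).$$

Suppose that the order is at least $k+1$. Then $zF'-F=O(z^{k+1})$, so $\pi(2)=\dots=\pi(k)=0$. The polynomial $\pi$ has degree at most $k-1$, and $\pi(0)=1$. Consequently,

$$1+\delta=\pi(1)=\prod_{j=2}^k(1-1/j)=1/k .$$

This contradicts $\operatorname{Re}\delta>0$.

(ii) For $k=2$, use (10). Let $k\ge3$, let $s$ be a simple root, and write $z-s=t\,f(z)/f'(z)$. As $z\to s$, we have $t\to1$ and $L_j=O((z-s)^{j-1})$. Expanding $f(s)$ and $f'(s)$ about $z$ gives, up to errors $O((z-s)^{k-1})$,

$$t=1+\sum_{j=2}^{k-1}\frac{(-t)^jL_j}{j!},\qquad \frac{f'(s)}{f'(z)}=1+\sum_{j=2}^{k-1}\frac{(-t)^{j-1}L_j}{(j-1)!}.$$

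Put $d=2(k-2)$. By the implicit function theorem, there is a polynomial $A$, independent of $f$, with $A(0)=1$ and

$$t\,[f'(s)/f'(z)]^{d+1}=A(L_2,\dots,L_{k-1})+O((z-s)^{k-1}).$$

We need to keep only the monomials $\prod L_j^{n_j}$ with $\sum(j-1)n_j\le k-2$. They satisfy $\sum jn_j\le d$, so $x_1^dA$ is a normal polynomial. The polynomial $F=ff'^{\,d}A$ satisfies

$$F(z)=f'(s)^{d+1}(z-s)+O((z-s)^k).$$

Newton's method for $F$ therefore has order at least $k$ at $s$, and it uses no derivative beyond $f^{(k)}$. It is of Newton type. Its numerator has no repeated factor, because a logarithmic derivative has only simple poles. □

**Remark 4.1.** Condition (C) excludes only the methods with $k\ge3$ whose numerator is independent of $x_k$ and has a repeated factor. Theorem 3.1 still applies to such a method if it has a finite repelling fixed point for some $f$. We leave the remaining methods undecided: a repeated factor produces fixed points of multiplier one, so (T3) does not apply to them. We also give no bound on the degree of the polynomials in Theorem 3.1.

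## 5. Examples

**Example 5.1.** The Chebyshev–Halley methods correspond to

$$H(L)=1+\frac{L}{2(1-\alpha L)},\qquad \alpha\in\mathbb C.$$

Here $H'(0)=1/2$, so (10) fails. For every $\alpha$, there are thus open sets of polynomials with an infinitely connected immediate basin. This includes the methods of Chebyshev ($\alpha=0$) and Halley ($\alpha=1/2$), and the convex acceleration ($\alpha=1$).

For (2), a trap can be written down. Define $f$ near $D=\{|z|\le1/50\}$ by $f/f'=1+200z^2$. Then $L_f=1-400z$ and

$$G(z)+\frac12=\frac{3z}{4}-100z^2-\frac1{800z}.$$

On $\partial D$, the right side has modulus at most $0.1175$, and it has a pole at $0$. So (7) holds with $K=\{|w+1/2|\le1/8\}$.

**Example 5.2.** In Schröder's method of order $k+1$, obtained by truncating the Taylor series of $f^{-1}$ (Ref. 6), the function $H$ is a polynomial that involves $L_k$. Theorem 3.1(iii) applies for every $k\ge2$. König's methods of order at least three have repelling extraneous fixed points (Ref. 18), so Theorem 3.1(i) applies to them and recovers the result of Ref. 7.

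**Example 5.3.** For $k=3$, the construction in Theorem 4.2 gives $F=f\,(f'^2-\tfrac52ff'')$ and

$$M_f=z-\frac{f}{f'}\cdot\frac{2-5L_f}{2-6L_f-5L_f^2L_{f'}} .$$

This method is cubically convergent, and its Julia set is connected for every polynomial. For $f=z^2-1$, we get $F=(z^2-1)(5-z^2)$. The equalities $F''(\pm1)=0$ confirm the cubic order. The superattracting fixed points $\pm\sqrt5$ illustrate the extraneous fixed points of Corollary 4.1.

## References

1. EZQUERRO, J. A., and HERNÁNDEZ, M. A., *On a Convex Acceleration of Newton's Method*, Journal of Optimization Theory and Applications, Vol. 100, pp. 311–326, 1999.
2. PRZYTYCKI, F., *Remarks on the Simple Connectedness of Basins of Sinks for Iterations of Rational Maps*, Banach Center Publications, Vol. 23, pp. 229–235, 1989.
3. SHISHIKURA, M., *The Connectivity of the Julia Set and Fixed Points*, Complex Dynamics: Families and Friends, Edited by D. Schleicher, A K Peters, Wellesley, Massachusetts, pp. 257–276, 2009.
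4. HUBBARD, J., SCHLEICHER, D., and SUTHERLAND, S., *How to Find All Roots of Complex Polynomials by Newton's Method*, Inventiones Mathematicae, Vol. 146, pp. 1–33, 2001.
5. GANDER, W., *On Halley's Iteration Method*, American Mathematical Monthly, Vol. 92, pp. 131–134, 1985.
6. TRAUB, J. F., *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs, New Jersey, 1964.
7. HONORATO, G., *On the Julia Set of König's Root-Finding Algorithms*, Proceedings of the American Mathematical Society, Vol. 141, pp. 3601–3607, 2013.
8. CAMPOS, B., CANELA, J., and VINDEL, P., *Connectivity of the Julia Set for the Chebyshev–Halley Family on Degree n Polynomials*, arXiv:1807.04476, 2018.
9. PARASCHIV, D., *Newton-Like Components in the Chebyshev–Halley Family of Degree n Polynomials*, arXiv:2202.08787, 2022.
10. CANELA, J., GARIJO, A., and JARQUE, X., *Boundedness and Simple Connectivity of the Basins of Attraction for Some Numerical Methods*, arXiv:2507.22704, 2025.
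11. LIU, G., PAL, S., and PONNUSAMY, S., *On the Dynamics of Halley's Method*, arXiv:2508.00631, 2025.
12. NAYAK, T., and PHOGAT, P., *Chebyshev's Method Applied to Polynomials with Rotational Symmetry*, arXiv:2609.02884, 2026.
13. GERLACH, J., *Accelerated Convergence in Newton's Method*, SIAM Review, Vol. 36, pp. 272–276, 1994.
14. EREMENKO, A. E., and LYUBICH, M. Y., *Examples of Entire Functions with Pathological Dynamics*, Journal of the London Mathematical Society, Vol. 36, pp. 458–468, 1987.
15. RUDIN, W., *Real and Complex Analysis*, 3rd Edition, McGraw-Hill, New York, New York, 1987.
16. AGRACHEV, A. A., and SACHKOV, Y. L., *Control Theory from the Geometric Viewpoint*, Springer, Berlin, Germany, 2004.
17. MILNOR, J., *Dynamics in One Complex Variable*, 3rd Edition, Princeton University Press, Princeton, New Jersey, 2006.
18. BUFF, X., and HENRIKSEN, C., *On König's Root-Finding Algorithms*, Nonlinearity, Vol. 16, pp. 989–1015, 2003.
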